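\documentclass[runningheads]{llncs}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\nn}{\mathbf{N}}
\newcommand{\suu}{\mathbin{\mathbf{S}}}
\newcommand{\LP}{LTL_{Past,m}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\dep}{\mathrm{dp}}

\begin{document}

\title{Linear Non-Transitive Temporal Logic, Closed Walks, a Short Proof that Admissibility is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Admissibility in Non-Transitive Temporal Logic via Closed Walks}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Rybakov's theorem that admissibility of inference rules (without coefficients) is decidable in $\LP$, the linear temporal logic with a uniform bound $m$ on non-transitivity. Each rule determines a finite directed graph. The rule is not admissible exactly when a closed walk in this graph visits both a vertex with a loop and a vertex refuting the conclusion. Such a walk gives an explicit refuting substitution in one letter. The criterion also shows that the problem is PSPACE-complete for each fixed $m$.

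\medskip
\noindent\textbf{Keywords:} temporal logic, non-transitive time, admissible rules, de Bruijn graphs, decision algorithms
\end{abstract}

\section{Introduction}

Linear temporal logic $\mathcal{LTL}$ describes sequences of states, and a single formula may refer to states arbitrarily far away. An observer with bounded memory sees less. To model such an observer, Rybakov \cite{ry14} introduced the logic $\LP$, in which time is directed to the past and the operation \emph{Since} looks at most $m$ steps back.

A rule is admissible in a logic if the theorems of the logic are closed under all its substitution instances. This condition ranges over infinitely many substitutions, so it may be undecidable even when the logic is decidable (cf.\ Wolter and Zakharyaschev \cite{wz}). Rybakov found decision algorithms for intuitionistic logic and $S4$ \cite{ry84} and for $\mathcal{LTL}$ \cite{ry08}. Bases of admissible rules for linear temporal logics were given by Babenyshev and Rybakov \cite{br10,br11}.

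The main theorem of \cite{ry14} says that admissibility in $\LP$ is decidable. The argument outlined there has three stages. A rule is converted to a reduced normal form, the conversion is shown to preserve admissibility, and non-admissible normal forms are characterized by special valuations on special finite frames of computably bounded size. The proofs are omitted in \cite{ry14} and in \cite{ry15}; for later treatments of uniformly non-transitive logics see \cite{ry16,ry16b}.\footnote{Our comparison of methods refers to the outline in \cite{ry14}. For \cite{br10,ry16,ry16b} we rely on the published abstracts.} A criterion of the same kind for a related logic of knowledge and time is due to Lukyanchuk and Rybakov \cite{lr}. Their special frames involve a distinguished one-point frame, which may be compared with the loop in our criterion.

The tools we use are known. Bounded \emph{Since} is definable from \emph{Next}, so the closest work in method concerns unification in logics with a deterministic successor. Balbiani and Tinchev \cite{bt} placed unifiability for the modal logic $\mathbf{Alt}_1$ in PSPACE. De Bruijn graphs were used by van Gool, Marti and Sweering to decide unifiability with constants in the logic of \emph{Next} (cf.\ \cite{gm,vg}), and our graph is a subgraph of a de Bruijn graph. Our substitution is an elementary case of the marker method of symbolic dynamics (cf.\ Boyle \cite{bo}, Lind and Marcus \cite[Ch.~10]{lm}).

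This paper combines these two ideas into a direct proof of the theorem, for every $m$ and every rule. To pass from a refuting substitution to a closed walk, we surround a finite counterexample with states where all letters are false. To pass back, we write down a substitution that travels around the walk before each marker and otherwise waits at a loop. The rule is used as it is given. We need no normal form and no auxiliary class of frames, and no model has to be shrunk, since the graph is finite from the start. The decidability proof relies on no outside result.

Section~2 recalls the logic. Section~3 contains the proof. Section~4 applies the criterion to examples and to complexity, and Section~5 indicates the limits of the argument.

\section{Preliminary information, models with non-transitive time}

Fix a natural number $m$. Formulas are built from propositional letters by $\neg$, $\wedge$, the unary operation $\nn$ (next) and the binary operation $\suu$ (since). The other Boolean connectives are abbreviations. The \emph{states} are the natural numbers, where $a+1$ is one step further in the past than $a$. We write a \emph{valuation} as a sequence $V=(V_0,V_1,\dots)$, where $V_a$ is the set of letters true at $a$.

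\begin{definition}[\cite{ry14}]
Truth at a state is given by the usual Boolean clauses and
\[
\begin{array}{lcl}
a\Vdash_V p &\ \Leftrightarrow\ & p\in V_a,\\[2pt]
a\Vdash_V \nn\chi &\Leftrightarrow& a+1\Vdash_V\chi,\\[2pt]
a\Vdash_V \chi\suu\theta &\Leftrightarrow& \exists b\in[a,a+m]\ \bigl(b\Vdash_V\theta\ \text{ and }\ \forall c\in[a,b)\ c\Vdash_V\chi\bigr).
\end{array}
\]
The logic $\LP$ consists of the formulas true at all states under all valuations.
\end{definition}

\begin{definition}
A rule $\varphi_1,\dots,\varphi_l/\psi$ is \emph{admissible} in $\LP$ if every substitution $\sigma$ with $\sigma(\varphi_1),\dots,\sigma(\varphi_l)\in\LP$ also has $\sigma(\psi)\in\LP$.
\end{definition}

Replacing the premises by their conjunction, we may assume that a rule has the form $\varphi/\psi$.

The \emph{depth} of a formula is defined by
\begin{gather*}
\dep(p)=0,\qquad \dep(\neg\chi)=\dep(\chi),\qquad \dep(\chi\wedge\theta)=\max(\dep(\chi),\dep(\theta)),\\
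\dep(\nn\chi)=1+\dep(\chi),\qquad \dep(\chi\suu\theta)=m+\max(\dep(\chi),\dep(\theta)).
\end{gather*}
We use two standard facts, both immediate by induction on $\chi$. First, truth is local:
\begin{equation}\label{loc}
\text{if } V_{a+i}=W_{b+i} \text{ for } 0\le i\le\dep(\chi), \text{ then }\ a\Vdash_V\chi\ \Leftrightarrow\ b\Vdash_W\chi .
\end{equation}
Second, for a substitution $\sigma$ on a set $X$ of letters, define the valuation $V^\sigma$ by $V^\sigma_a:=\{x\in X: a\Vdash_V\sigma(x)\}$. For all $\chi$ with letters in $X$,
\begin{equation}\label{sub}
a\Vdash_V\sigma(\chi)\ \Leftrightarrow\ a\Vdash_{V^\sigma}\chi .
\end{equation}

\section{Admissible rules, closed walks, the decision algorithm}

Let $\rr=\varphi/\psi$ be a rule, let $X$ be its set of letters, and put $d:=\max(\dep(\varphi),\dep(\psi))$. A \emph{window} is a tuple $u=(u(0),\dots,u(d))$ of subsets of $X$. A valuation $W$ of the letters in $X$ has at the state $a$ the window
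\[ W[a]:=(W_a,\dots,W_{a+d}). \]
By (\ref{loc}), this window determines the truth values of $\varphi$ and $\psi$ at $a$. So we may say that a window \emph{satisfies} or \emph{refutes} these formulas, and the truth clauses compute which is the case.

\begin{definition}
The vertices of the directed graph $G_\rr$ are the windows satisfying $\varphi$. There is an edge $u\to v$ iff $u(i+1)=v(i)$ for all $0\le i<d$. A \emph{refuting walk} is a closed walk in $G_\rr$ that visits a vertex $c$ with a loop $c\to c$ and a vertex refuting $\psi$.
\end{definition}

Here a closed walk has at least one edge and may repeat vertices. The two vertices in the definition may coincide.

\begin{lemma}\label{necessary}
If $\rr$ is not admissible in $\LP$, then $G_\rr$ has a refuting walk.
\end{lemma}

\begin{proof}
Let $\sigma(\varphi)\in\LP$, and let $\sigma(\psi)$ be false at a state $b$ under a valuation $U$. Put $e:=d+\max_{x\in X}\dep(\sigma(x))$. By (\ref{loc}), for all $V$ and $a$ the window $V^\sigma[a]$ depends only on the block $(V_a,\dots,V_{a+e})$. Take
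\[
V:=(\,\underbrace{\emptyset,\dots,\emptyset}_{e+1},\ U_b,\dots,U_{b+e},\ \emptyset,\emptyset,\dots).
\]
Since $\sigma(\varphi)\in\LP$, every $V^\sigma[a]$ satisfies $\varphi$ by (\ref{sub}). Hence $V^\sigma[0]\to V^\sigma[1]\to\cdots$ is a walk in $G_\rr$. The blocks at $0$, $2e+2$ and $2e+3$ consist of empty sets, so at these three times the walk is at the same vertex $c$. Thus its first $2e+2$ edges form a closed walk, and $c\to c$. At time $e+1$ the walk is at $U^\sigma[b]$, which refutes $\psi$ by (\ref{sub}). \qed
\end{proof}

\begin{lemma}\label{sufficient}
If $G_\rr$ has a refuting walk, then there is a substitution $\sigma$ of formulas in one letter such that $\sigma(\varphi)\in\LP$ and $\sigma(\psi)\notin\LP$.
\end{lemma}

\begin{proof}
Start the walk at its vertex $c$ with a loop, and number it backwards:
\[ c=u_k\to u_{k-1}\to\dots\to u_0=c,\qquad k\ge1 . \]
Take a letter $p$ and put
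\[ \mu:=p\wedge\nn\neg p\wedge\nn^2\neg p\wedge\dots\wedge\nn^k\neg p . \]
Given any valuation $V$, call a state a \emph{marker} if $\mu$ is true at it. Distinct markers are more than $k$ apart. Let $\delta(a)$ be the least $j\ge0$ such that $a+j$ is a marker, or $\infty$ if there is none, and put $t(a):=\min(\delta(a),k)$. Then $t(a)=j$ iff $a\Vdash_V\tau_j$, where
\[ \tau_j:=\nn^j\mu\quad(0\le j<k),\qquad \tau_k:=\neg(\tau_0\vee\dots\vee\tau_{k-1}). \]
Reading an empty disjunction as $p\wedge\neg p$, define
\[ \sigma(x):=\bigvee\{\tau_j : 0\le j\le k,\ x\in u_j(0)\}\qquad(x\in X). \]
This substitution does not depend on $V$, and $V^\sigma_a=u_{t(a)}(0)$ for all $a$.

We claim that $u_{t(a)}\to u_{t(a+1)}$ is always an edge. If $1\le\delta(a)\le k$, then $t(a+1)=t(a)-1$, and it is an edge of the given walk. If $\delta(a)=0$ or $\delta(a)>k$, then $t(a)\in\{0,k\}$ and $\delta(a+1)\ge k$, so it is the loop $c\to c$.

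By the claim and the definition of edges, for $0\le i\le d$ we have
\[ u_{t(a)}(i)=u_{t(a+1)}(i-1)=\dots=u_{t(a+i)}(0)=V^\sigma_{a+i}. \]
So $V^\sigma[a]=u_{t(a)}$. This is a vertex of $G_\rr$, and therefore satisfies $\varphi$. As $V$ and $a$ were arbitrary, (\ref{sub}) gives $\sigma(\varphi)\in\LP$.

Finally, let $u_h$ refute $\psi$, and let $V$ make $p$ true at the state $h$ only. Then $h$ is the only marker, so $t(0)=h$ and $V^\sigma[0]=u_h$. By (\ref{sub}), $\sigma(\psi)\notin\LP$. \qed
\end{proof}

The two lemmas give our criterion, and with it the main theorem of \cite{ry14}.

\begin{theorem}\label{main}
For every $m$, a rule $\rr$ is admissible in $\LP$ iff $G_\rr$ has no refuting walk. Consequently, admissibility in $\LP$ is decidable, by one algorithm taking $m$ and $\rr$ as input.
\end{theorem}

\begin{proof}
The equivalence follows from Lemmas \ref{necessary} and \ref{sufficient}. The graph $G_\rr$ has at most $2^{|X|(d+1)}$ vertices and is computable from $m$ and $\rr$. The algorithm checks whether some vertex with a loop and some vertex refuting $\psi$ are reachable from each other. \qed
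\end{proof}

\section{Applications: examples and complexity}

In the following examples there is one letter $x$, and we write windows as strings of its truth values.

\smallskip
\noindent\textbf{(i)} The rule $\nn x/x$ from \cite{ry14} is admissible. The vertices are $01$ and $11$. Only $01$ refutes the conclusion, and no edge enters it.

\smallskip
\noindent\textbf{(ii)} The rule $x\to\nn x\,/\,\nn x\to x$ is admissible. The graph is $00\to01\to11$ with loops at both ends. Only $01$ refutes the conclusion, and it lies on no closed walk.

\smallskip
\noindent\textbf{(iii)} The rule $x\leftrightarrow\nn\nn x\,/\,x\leftrightarrow\nn x$ is admissible. The vertices refuting the conclusion are $010$ and $101$. They form a cycle, but no loop is reachable from it.

\smallskip
\noindent\textbf{(iv)} The rule $\neg(x\wedge\nn x)/\neg x$ is not admissible, since $00\to01\to10\to00$ is a refuting walk. Lemma~\ref{sufficient} gives $\sigma(x)=\nn(p\wedge\nn\neg p\wedge\nn^2\neg p\wedge\nn^3\neg p)$.

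\medskip
The criterion also determines the complexity of the problem. For this we use two textbook facts (cf.\ \cite[Ch.~4]{ab}). By Savitch's theorem, nondeterministic polynomial space equals PSPACE. Further, for a fixed polynomial-space Turing machine and a given input, configurations can be coded by bit strings of polynomial length so that the one-step relation is defined by a Boolean formula computable in polynomial time.

\begin{theorem}
For each fixed $m$, admissibility in $\LP$ is PSPACE-complete.
\end{theorem}

\begin{proof}
As PSPACE is closed under complement, we may consider non-admissibility.

We have $d\le\max(1,m)\cdot|\rr|$, where $|\rr|$ is the length of $\rr$. So a window has polynomial size, and $\varphi$ and $\psi$ are evaluated on it in polynomial time by tabulating each subformula $\chi$ at the positions $0,\dots,d-\dep(\chi)$. A refuting walk can be guessed one vertex at a time. It suffices to store $c$, the current vertex, and one bit recording whether $\psi$ has been refuted. Savitch's theorem gives the upper bound.

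For hardness, take a polynomial-space machine and an input. Let $s$ code the initial configuration. We may assume that there is a single accepting configuration, with code $f\ne s$. Let the Boolean formula $T(\bar x,\bar y)$ define the one-step relation, and consider the rule
\[
\frac{\bigl(T(\bar x,\nn\bar x)\wedge(\bar x\ne\nn\bar x)\bigr)\ \vee\ (\nn\bar x=s)}{\bar x\ne f},
\]
where $\nn$ is applied to each coordinate and equality of tuples abbreviates a conjunction of equivalences. Here $d=1$. The vertices are the machine steps $(A,B)$ with $A\ne B$, together with all \emph{resets} $(A,s)$. The only vertex with a loop is $(s,s)$, and the vertices refuting the conclusion are those of the form $(f,B)$.

A refuting walk therefore leads from $s$ to $f$ by machine steps and resets. The part after the last of these resets is an accepting computation. Conversely, a shortest accepting computation $s=A_0,\dots,A_l=f$ gives the refuting walk
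\[ (s,s)\to(A_0,A_1)\to\dots\to(A_{l-1},A_l)\to(f,s)\to(s,s). \]
By Theorem~\ref{main}, the machine accepts iff the rule is not admissible. \qed
\end{proof}

\section{Open problems}

Two admissibility questions raised in \cite{ry14} are not addressed by this proof. The first concerns the logic $LTL_{Past}$, where the reach of \emph{Since} has no uniform bound. There (\ref{loc}) fails, and windows of a fixed length do not determine truth. The second concerns rules with coefficients, that is, with letters which substitutions must leave fixed. The substitution of Lemma~\ref{sufficient} chooses the values of all letters, so it does not apply to such rules. The work on unification with constants \cite{gm,vg} is a natural starting point for that case.

\end{document}
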